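# How Many Coins Does It Take to Play a Stochastic Game?

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider finite two-player zero-sum stochastic games with average payoff, in which the first player has a limited supply of random bits and the second player is unrestricted. Our results include the following.

- Fix a game and a target payoff below its value, outside a finite set of exceptional targets. The number of bits needed to guarantee the target over $n$ rounds is $\Theta(f(n))$, where $f$ is $1$, $\log n$, $n$, or a rational power of $n$ times rational powers of iterated logarithms of $n$.
- Every rational power of $n$ between $1$ and $n$ occurs. So do $\sqrt{n\log n}$ and $\sqrt n\,(\log n\cdot\log\log n)^{1/3}$.
- For $0<\alpha<1$, a supply of $n^\alpha$ bits is worth $V(\alpha)$, a step function with finitely many jumps, all at rational points. Away from the jumps, the first player can guarantee $V(\alpha)-\epsilon$ in the infinite game with $O(n^\alpha)$ bits in the first $n$ rounds. Given any countable family of strategies that use $O(n^\alpha)$ bits, the second player has one strategy that holds all of them to $V(\alpha)+\epsilon$.

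## 1 Introduction

A king can be unpredictable only by tossing coins, and every coin he tosses is lost to the treasury. Each year the prince either pays his taxes or cheats, and the king either orders an audit or does not. An audit that uncovers fraud finishes the prince. A needless audit, or a fraud that goes unchecked, leads to a quarrel. After a quarrel the king must ride home by one of two roads, and the prince may lay an ambush on one of them. An ambush on the road taken ends the reign, while an ambush on the other road exposes the prince. How many coins does the king need to hold his own for $n$ years?

If he never audits, the prince provokes a quarrel every year and the king needs $n$ coins. If he audits often, he does no better. We will see that the answer is of order $\sqrt{n\log n}$, and we will find the form of the answer for every finite stochastic game.

Stochastic games are due to Shapley [S]. Gillette [G] studied them with average payoff and introduced the Big Match, which Blackwell and Ferguson [BF] solved. Bewley and Kohlberg [BK] showed that the discounted and $n$-round values have a common limit, and Mertens and Neyman [MN] showed that both players can nearly guarantee this limit in the infinite game. This theory lets the players randomize for free.

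Fortnow and Kimmel [FK] showed that in the Big Match the ability to randomize can decide the whole game. A deterministic king guarantees nothing against an unknown deterministic finite automaton. A randomizing king gets almost the maximum payoff against all such automata. They asked for general results on bounded players in stochastic games. We take the resource that separates their two kings, and determine how much of it a player needs.

For repeated matrix games the answer is known. Neyman and Okada [NO1, NO2] showed that a sublinear amount of entropy is asymptotically worth no more than none, and they found the worth of a linear amount. Gossner and Vieille [GV] and Valizadeh and Gohari [VG] treated players who draw on a random source. Budinich and Fortnow [BuF] and Hubáček, Naor and Ullman [HNU] studied equilibria and computationally bounded players. For stochastic games there are sharp results on memory (see Hansen, Ibsen-Jensen and Neyman [HIN]), but we know of no earlier classification of the randomness required.

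In a repeated game, then, the only orders of growth are $1$ and $n$. We show that stochastic games have infinitely many, but that each game uses only finitely many and all come from one explicit list. This gives two gap theorems for every non-exceptional target: if $o(\log n)$ coins suffice then $O(1)$ suffice, and if $o(n)$ coins suffice then $O(n^{1-\delta})$ suffice for some $\delta>0$.

We also prove a version of the Mertens–Neyman theorem for a player with $O(n^\alpha)$ coins. The opponent's half of it extends the payoff guarantee of Fortnow and Kimmel from the Big Match to all finite stochastic games, and from automata to any countable family of strategies with few coins. Throughout, the game is fixed, constants may depend on it, and we make no claims about running time.

## 2 Preliminaries

A *finite stochastic game* has finite sets $S,I,J$ of states and moves, payoffs $r(s,i,j)\in[0,1]$, transition probabilities $p(\cdot\mid s,i,j)$, and an initial state $s_1$. In round $t$, players P1 and P2 see the whole history and simultaneously choose $i_t$ and $j_t$. P1 receives $r_t=r(s_t,i_t,j_t)$, and $s_{t+1}$ is drawn from $p(\cdot\mid s_t,i_t,j_t)$. P1 maximizes and P2 minimizes the average $\bar r_n=(r_1+\dots+r_n)/n$. The available moves may depend on the state; we suppress this in the notation.

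**Theorem 2.1 ([BK])** *The values of the $n$-round games as $n\to\infty$, and of the $\lambda$-discounted games as $\lambda\to0$, converge to a common limit $v$.* □

A *coin-tossing strategy* for P1 maps a history and an infinite string of private fair bits to a move. It *uses $b(n)$ coins* if its first $n$ moves depend only on the first $b(n)$ bits. In the $n$-round game, a strategy with $b$ coins is just a uniform lottery over a list of $2^b$ pure strategies. P2 does not see the bits and may randomize freely. Define

$$R_y(n)=\min\{b\ge1:\text{ some strategy with } b \text{ coins gives } E\,\bar r_n\ge y \text{ against every strategy of P2}\}.$$

For $y>v$ this is infinite for large $n$. A *log-monomial* is a function

$$f(n)=n^{\alpha_0}(\ln n)^{\alpha_1}(\ln\ln n)^{\alpha_2}\cdots(\ln^{(k)}n)^{\alpha_k}$$

with nonnegative rational exponents. We call $\alpha_0$ its *leading exponent*.

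We use three facts from real geometry. The first two are in [BCR], and the third follows from Wilkie's theorem [W] and the monotonicity theorem [D]. Real constants are allowed in all definitions.

**Theorem 2.2**

1. *A function that is first-order definable from $+,\times,<$ is semi-algebraic. Every semi-algebraic function $F$ satisfies $Q(z,F(z))=0$ for some nonzero polynomial $Q$.*
2. *A bounded semi-algebraic function of $\lambda>0$ has a limit at $0$. For some $\gamma>0$ and all small $\lambda$, its derivative is at most $\lambda^{\gamma-1}$ in absolute value.*
3. *A function of one variable that is first-order definable from $+,\times,<,\exp$ is eventually monotone.* □

Our main tool is a discounted game in which P1 pays for randomizing. For each state $s$, let $c_s(x)\ge0$ be a lower semicontinuous cost on P1's mixed moves $x$ that vanishes on pure moves. For $0<\lambda\le1$ consider the equation

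$$w(s)=\max_x\Big[\min_j E_{s,x,j}\big(\lambda r+(1-\lambda)w(s')\big)-c_s(x)\Big],\tag{1}$$

where $s'$ is the next state. The right side is a monotone $(1-\lambda)$-contraction that preserves $[0,1]^S$, so there is a unique solution. Lowering the costs does not lower the solution. Raising them by at most $\epsilon$ lowers it by at most $\epsilon/\lambda$.

Let $d(x)=1-\max_i x_i$. Shifting all the mass of $x$ to its likeliest move changes the expectation in (1) by at most $d(x)$. Hence *if $c_s\ge d$, a pure move is optimal at $s$*, and the solution does not depend on which such $c_s$ is used.

Let $H(x)$ be the entropy of $x$ in natural units. We use two families of costs.

- $u(\lambda,\eta)$ is the solution for $c_s(x)=\eta H(x)$. Thus $u(\lambda,0)$ is the usual discounted value.
- For $A,B\in[0,\infty)^S$, $W(\lambda,A,B)$ is the solution for $c_s(x)=A_sd(x)+B_s\mathbf 1[d(x)>0]$.

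Both are continuous in their arguments. The function $W$ is semi-algebraic, and $u$ is definable from $+,\times,<,\exp$. When we compare $u$ or $W$ with a number, we mean its coordinate at $s_1$.

To relate the two, put $h(t)=t\ln(e/t)$, which is increasing and concave on $[0,1]$. Write $H_2$ for the binary entropy and $d=d(x)$. From $H_2(d)\le H(x)\le H_2(d)+d\ln|I|$ and $1-d\ge1/|I|$ we get $h(d)/|I|\le H(x)\le|I|h(d)$. Also $h(d)\le Ld+e^{-L}$ for every $L$, and $Ld+e^{-L}\le2h(d)$ when $d>0$ and $L=1+\ln(1/d)$. So, with $\kappa=2|I|$,

$$d(x)\le H(x)\le\kappa\big(Ld(x)+e^{-L}\big)\quad\text{for all }L\ge1,\tag{2}$$

and each non-pure $x$ has an $L\ge1$ with $Ld(x)+e^{-L}\le\kappa H(x)$.

For $L\in[1,\infty)^S$, let $W_L(\lambda,\eta)$ be $W$ with $A_s=\eta L_s$ and $B_s=\eta e^{-L_s}$. Then

$$W_L(\lambda,\kappa\eta)\le u(\lambda,\eta)\ \text{ for every }L,\qquad u(\lambda,\eta)\le W_L(\lambda,\eta/\kappa)\ \text{ for some }L.\tag{3}$$

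The first inequality is a comparison of costs. For the second, choose $L_s$ to fit a move that is optimal for $u$ at $s$. Then the operator defining $W_L(\lambda,\eta/\kappa)$ does not decrease $u$, so its fixed point is at least $u$.

## 3 Results

We prove three theorems. The first classifies the growth of $R_y(n)$, the second treats the infinite game, and the third gives games with prescribed growth.

**Theorem 3.1** *For every finite stochastic game there is a finite set $Y$ with the following property. For each connected component of $(0,v)\setminus Y$ there is a function $f$ such that $R_y(n)=\Theta(f(n))$ for every $y$ in the component, and $f$ is one of*

$$1,\qquad \ln n,\qquad n^{\alpha_0}(\ln n)^{\alpha_1}\cdots(\ln^{(|S|)}n)^{\alpha_{|S|}},\qquad n.$$

*In the third case all exponents are nonnegative rationals, $0<\alpha_0<1$, and $f(n)=O(n^{\alpha_0}\ln n)$. If $f\neq1$, then every lottery over pure strategies that guarantees $y$ in the $n$-round game has entropy $\Omega(f(n))$.*

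In particular, all targets just below $v$ have the same order of growth, so each game with $v>0$ has a well-defined cost of near-optimal play.

**Proof:** We first show that the number of coins needed is the reciprocal of the price of entropy that P1 can afford. We then compute that price.

For a behavior strategy that plays the mixed move $x_t$ in round $t$, let $\iota_n=-\sum_{t\le n}\ln x_t(i_t)$. Note that $E\,\iota_n=E\sum_{t\le n}H(x_t)$. The first lemma is a truncated form of the interval algorithm of Han and Hoshi [HH].

**Lemma 3.2** *Let $\sigma$ be a behavior strategy and $N$ a set of positive integers. For $n\in N$ let $k_n$ be real numbers and $b_n$ nondecreasing positive integers. There is a coin-tossing strategy $\sigma'$ whose first $n$ moves use $b_n$ coins for each $n\in N$, with the following property. Against any strategy of P2, the plays of $\sigma$ and $\sigma'$ up to round $\sup N$ can be coupled to differ with probability at most*

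$$\Pr\nolimits_\sigma[\iota_n>k_n\text{ for some }n\in N]+\sum_{n\in N}e^{k_n}2^{-b_n}.$$

**Proof:** Let $U$ be uniform in $[0,1)$. Give the initial history the interval $[0,1)$. At each history, split the current interval into half-open subintervals in the proportions $x_t$. Pass to the subinterval containing $U$ and play the corresponding move. This implements $\sigma$.

In round $t$, the strategy $\sigma'$ takes the least $n\in N$ with $n\ge t$ and applies the same rule to $U_n$, the truncation of $U$ to $b_n$ bits. It plays a fixed move if $U_n$ is outside the current interval.

Fix all the randomness of P2 and of the transitions. The $n$-round plays of $\sigma$ then partition $[0,1)$ into intervals of length $e^{-\iota_n}$. If $U$ and $U_n$ lie in the same such interval for every $n\in N$, the two plays agree. Otherwise, for some $n$, either the interval of $U$ is shorter than $e^{-k_n}$, or $U$ is within $2^{-b_n}$ of the left end of one of the at most $e^{k_n}$ other intervals. □ Lemma 3.2

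The next lemma adapts the bounded variation argument for passing from discounted to $n$-round games (see Neyman [N]). Bolte, Gaubert and Vigeral [BGV] used definability for the same purpose.

**Lemma 3.3** *Let $f=O(n)$ be a log-monomial and $\theta>0$. Then $\bar u=\lim_n u(1/n,\theta/f(n))(s_1)$ exists, and:*

1. *If $y<\bar u$, then $R_y(n)=O(f(n))$.*
2. *If $y>\bar u$, then every lottery that guarantees $y$ in the $n$-round game has entropy $\Omega(f(n))$. In particular $R_y(n)=\Omega(f(n))$.*

**Proof:** The sequence $\pi_m=\theta m/f(m)$ is eventually nondecreasing. Change finitely many values of $f$ to make it positive and nondecreasing throughout. Let $u_m=u(1/m,\theta/f(m))$ and $u_0=0$. By Theorem 2.2(3), each coordinate of $u_m$ is eventually monotone. So the limit exists and $\sum_m\|u_m-u_{m-1}\|<\infty$. By Kronecker's lemma,

$$\sum_{m\le n}m\|u_m-u_{m-1}\|=o(n).\tag{4}$$

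Multiplying (1) by $m$ gives

$$m\,u_m(s)=\max_x\min_j\Big[E_{s,x,j}\big(r+(m-1)u_m(s')\big)-\pi_mH(x)\Big].\tag{5}$$

In round $t$ of the $n$-round game we use (5) with $m=n-t+1$. By (4), replacing $u_m(s')$ with $u_{m-1}(s')$ in all rounds causes a total error of $o(n)$, after which the terms telescope.

For part 1, fix a small $\epsilon>0$. P1 plays a maximizer of (5) while $m>\lceil\epsilon n\rceil$, and fixed pure moves afterwards. Against any strategy of P2,

$$E\sum_{t\le n}\big(r_t-\pi_{n-t+1}H(x_t)\big)\ge n\bar u-\epsilon n-o(n).$$

Thus $E\,\bar r_n\ge\bar u-\epsilon-o(1)$. Also $E\,\iota_n\le2n/\pi_{\lceil\epsilon n\rceil}=O(f(n))$ for large $n$. By Markov's inequality and Lemma 3.2 with $N=\{n\}$, P1 can imitate this strategy with $O(f(n))$ coins at a further loss of $2\epsilon$.

For part 2, take a lottery with entropy $\mathcal H$. Let $x_t$ be the conditional distribution of P1's move given the history, and let P2 answer with a minimizing $j$ in (5). Then

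$$E\sum_{t\le n}\big(r_t-\pi_{n-t+1}H(x_t)\big)\le n\bar u+o(n).$$

The move $i_t$ is determined by the history and the pure strategy drawn. So $E\,H(x_t)$ is the mutual information between that strategy and $i_t$, given the history. The chain rule gives $E\sum_tH(x_t)\le\mathcal H$. Hence $y\le\bar u+\theta\mathcal H/f(n)+o(1)$. □ Lemma 3.3

The iterated logarithms come from an optimization problem. A *system* on a finite set $S$ is a finite family of forms

$$F_k(l,L)=c_kl+\sum_{s\in S}\big(\varphi_{ks}\ln L_s-\psi_{ks}L_s\big)$$

with rational coefficients and $\varphi_{ks},\psi_{ks}\ge0$, in which some form has $c_k\ge0$ and $\psi_k=0$. Its *value* is $g(l)=\inf_{L\in[1,\infty)^S}\max_kF_k(l,L)$.

**Lemma 3.4** *As $l\to\infty$, the value of a system satisfies*

$$g(l)=\alpha_0l+\alpha_1\ln l+\dots+\alpha_{|S|}\ln^{(|S|)}l+O(1)$$

*with nonnegative rational $\alpha_i$. Moreover $g(l)\le\alpha_0l+\big(\max_k\sum_s\varphi_{ks}\big)\ln l+O(1)$.*

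**Proof:** Let $\alpha_0=\max\{c_k:\psi_k=0\}\ge0$. Then $\max_kF_k\ge\alpha_0l\ge0$ for every $L$.

Choose $C$ so large that, for large $l$ and $L\in[1,Cl]^S$, the form $F_k$ is negative whenever $L_s=Cl$ for some $s$ with $\psi_{ks}>0$. Replacing each $L_s$ by $\min(L_s,Cl)$ then makes each form either negative or no larger than before. So we may restrict to $L\in[1,Cl]^S$. Taking every $L_s=Cl$ proves the last assertion.

We prove the expansion by induction on $|S|$. If every $c_k\le\alpha_0$, then taking every $L_s=1$ gives $g(l)=\alpha_0l+O(1)$. This includes the case $S=\emptyset$.

Otherwise, call $T\subseteq S$ a *cover* if each $k$ with $c_k>\alpha_0$ has $\psi_{ks}>0$ for some $s\in T$. The set $S$ is a cover, and every cover is nonempty. Given a cover $T$, keep those $k$ for which $c_k=\alpha_0$ and $\psi_{ks}=0$ for all $s\in T$. For these $k$, the forms

$$\Big(\sum_{s\in T}\varphi_{ks}\Big)l'+\sum_{s\notin T}\big(\varphi_{ks}\ln L_s-\psi_{ks}L_s\big)$$

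make up a system on $S\setminus T$. Let $g_T(l')$ be its value. We claim that

$$g(l)=\alpha_0l+\min_Tg_T(\ln l)+O(1).\tag{6}$$

For the upper bound, set $L_s=Cl$ on $T$. Off $T$, take values of size $O(\ln l)$ that are within $1$ of optimal for $g_T(\ln l)$. Forms with $\psi_{ks}>0$ for some $s\in T$ are negative. Forms with $c_k<\alpha_0$ are below $\alpha_0l$ for large $l$. The remaining forms are those we kept, and they are at most $\alpha_0l+g_T(\ln l)+O(1)$.

For the lower bound, take $L\in[1,Cl]^S$ within $1$ of optimal. Every form is at most $\alpha_0l+O(\ln l)$, so each $k$ with $c_k>\alpha_0$ has $\sum_s\psi_{ks}L_s=\Omega(l)$. Therefore $T=\{s:L_s\ge cl\}$ is a cover for a small enough constant $c>0$. On $T$ we have $\ln L_s=\ln l+O(1)$. So the largest kept form is at least $\alpha_0l+g_T(\ln l)-O(1)$.

This proves (6). By induction each $g_T$ has an expansion of the stated kind. The minimum of finitely many such expansions is eventually the lexicographically least one. □ Lemma 3.4

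We now determine where $W$ is large. The idea of comparing monomials in logarithmic coordinates is that of Bergman's logarithmic limit set [Be].

Write $z=(\lambda,A,B)$, with $0<\lambda<1$ and all coordinates positive. By Theorem 2.2(1), the coordinate of $W$ at $s_1$ satisfies an identity

$$\sum_{\mu\in\mathcal M}Q_\mu(W(z))\,z^\mu=0,$$

where $\mathcal M$ is a nonempty finite set of exponent vectors and the $Q_\mu$ are nonzero polynomials in one variable. Let $Y$ be the set of real roots of the $Q_\mu$.

Fix $[y_1,y_2]\subset(0,v)\setminus Y$ with $y_1<y_2$. It suffices to find one $f$ that works for all $y\in(y_1,y_2)$, because any two points of a component lie inside a common interval of this kind.

Use the coordinates $\xi=(l,a,a')=-\ln z$, taken componentwise. Then $W$ is nondecreasing in $(a,a')$. On $[y_1,y_2]$ every $|Q_\mu|$ is bounded above and away from zero. So if $W\in[y_1,y_2]$, no monomial can exceed all the others by too large a factor. That is, there is $K\ge1$ such that $W(\xi)\notin[y_1,y_2]$ whenever

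$$l\ge K\quad\text{and}\quad|\langle\mu-\mu',\xi\rangle|\ge K\ \text{ for all distinct }\mu,\mu'\in\mathcal M.$$

Call such points *regular*. The regular points with a given pattern of signs of the $\langle\mu-\mu',\xi\rangle$ form a convex polyhedron, which we call a *cell*. By continuity, either $W>y_2$ throughout a cell or $W<y_1$ throughout it.

Take a nonempty cell of the first kind, and add to it all vectors $(0,t,t')$ with $t,t'\ge0$. Call the result a *high region*. There are finitely many high regions, and $W>y_2$ on each of them.

**Claim 3.5** *There is $C_0$ such that, if $l\ge K$ and $W(l,a,a')\ge y_1$, then $(l,a+C_0\mathbf 1,a'+C_0\mathbf 1)$ lies in a high region.*

**Proof:** Choose a direction $(0,t,t')$ with $t,t'>0$ that is orthogonal to no $\mu-\mu'$ except those parallel to the $l$-axis. The latter are nonzero integer vectors, so they satisfy the regularity condition because $l\ge K$. Along the ray from $\xi$ in this direction, each other $\mu-\mu'$ violates the condition only on an interval of bounded length. So the ray meets a regular point within a bounded distance. There $W\ge y_1$, so its cell is of the first kind. □ Claim 3.5

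High regions exist, since $y_1<v$ implies $W\ge y_1$ when $\lambda$ is small and the costs are much smaller still.

By Fourier–Motzkin elimination, a high region $P$ is defined by finitely many inequalities

$$\langle\varphi,a\rangle+\langle\psi,a'\rangle\ge cl+\text{constant}$$

with rational $\varphi,\psi,c$. Since $P$ is closed upward in $(a,a')$, we have $\varphi,\psi\ge0$. A cell is closed under multiplication by scalars greater than $1$, so $P$ contains points with every large $l$. Hence inequalities with $\varphi=\psi=0$ hold for all large $l$, and we discard them. Scale the others so that $\sum_s(\varphi_s+\psi_s)=1$.

The function $W_L(e^{-l},e^{-\rho})$ is $W$ at the point with $a_s=\rho-\ln L_s$ and $a'_s=\rho+L_s$. At this point the inequality reads

$$\rho\ge cl+\sum_s(\varphi_s\ln L_s-\psi_sL_s)+\text{constant}.$$

Let $g_P$ be the value of the system consisting of these forms, without their constants, together with the zero form. Let $g=\min_Pg_P$. By Lemma 3.4 there is a log-monomial $f$, with logarithms iterated at most $|S|$ times, such that

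$$g(\ln n)=\ln f(n)+O(1)\quad\text{and}\quad f(n)=O(n^{\alpha_0}\ln n).$$

By the definition of $g$ and Claim 3.5, there is $C_1>0$ such that for large $l$:

- if $\rho\ge g(l)+C_1$, then $W_L(e^{-l},e^{-\rho})>y_2$ for some $L$;
- if $W_L(e^{-l},e^{-\rho})\ge y_1$ for some $L$, then $g(l)\le\max(\rho,0)+C_1$.

Now apply (3). If $\theta$ is small enough, then $u(1/n,\theta/f(n))>y_2$ for all large $n$. If $f$ is unbounded and $\theta$ is large enough, then $u(1/n,\theta/f(n))<y_1$ for all large $n$.

The second statement forces $f=O(n)$. Otherwise $f(n)/n\to\infty$, and

$$u(1/n,\theta/f(n))\ge u(1/n,0)-n\theta\ln|I|/f(n)\to v>y_1.$$

So Lemma 3.3 applies. It gives $R_y(n)=\Theta(f(n))$ for $y\in(y_1,y_2)$, and also the entropy bound. (When $f=1$ the lower bound on $R_y$ holds by definition.) If $\alpha_0=1$, then $f=n$, because the exponents are nonnegative.

It remains to treat $\alpha_0=0$, where $f=O(\ln n)$. We show that $f=o(\ln n)$ implies $f=1$. Take $\rho=g(l)+C_1$, so that $\rho>0$ and $e^\rho=o(l)$. Choose $L$ with $W_L(e^{-l},e^{-\rho})>y_2$.

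At each state with $A_s=e^{-\rho}L_s\ge1$, reset $A_s=B_s=1$. This does not change $W$, since pure moves are optimal there before and after. At each other state, $L_s<e^\rho=o(l)$. We obtain points $(l,a,a')$ with $W>y_2$ and all coordinates of $a,a'$ of size $o(l)$.

By Claim 3.5, a single high region $P$ contains bounded shifts of these points for arbitrarily large $l$. Every inequality of $P$ must therefore have $c\le0$. Taking every $L_s=1$ gives $g_P=O(1)$, so $f=1$. □ Theorem 3.1

A deterministic automaton with $k$ states is described by $O(k\log k)$ bits. The entropy bound therefore gives the following, which extends the method of [NO1] to stochastic games.

**Corollary 3.6** *Let $y\in(0,v)\setminus Y$, and suppose its function $f$ in Theorem 3.1 is not $1$. If a lottery over deterministic $k$-state automata guarantees $y$ in the $n$-round game, then $k\log k=\Omega(f(n))$.* □

We turn to the infinite game, where one strategy must serve for all $n$. For $0<\alpha<1$ define

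$$V(\alpha)=\sup\{y:R_y(n)=O(n^\alpha)\}.$$

Call $\alpha$ *critical* if it is the leading exponent of one of the functions in Theorem 3.1. There are finitely many critical exponents, all rational, and $V$ is constant between them. For non-critical $\alpha$, the best guarantee with $\lceil n^\alpha\rceil$ coins in the $n$-round game converges to $V(\alpha)$.

**Theorem 3.7** *Let $\alpha\in(0,1)$ be non-critical and let $\epsilon>0$.*

1. *P1 has a strategy that uses $O(n^\alpha)$ coins, and there is an $n_0$, such that against every strategy of P2,*
$$E\liminf_n\bar r_n\ge V(\alpha)-\epsilon\quad\text{and}\quad E\,\bar r_n\ge V(\alpha)-\epsilon\ \text{ for all }n\ge n_0.$$
2. *Let $\Sigma$ be a countable set of strategies for P1, each of which uses $O(n^\alpha)$ coins, with a constant that may depend on the strategy. Then P2 has a single strategy such that $E\limsup_n\bar r_n\le V(\alpha)+\epsilon$ against every member of $\Sigma$.*

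**Proof:** We assume $\epsilon\le1/3$ and prove the bounds with $8\epsilon$ in place of $\epsilon$.

Let $\beta$ be a rational in the same open interval of non-critical exponents as $\alpha$. Put $w_\lambda=W(\lambda,\lambda^\beta\mathbf 1,0)$, the solution of (1) for the cost $\lambda^\beta d(x)$. This is semi-algebraic in $\lambda$. By Theorem 2.2(2) it has a limit $w_0$, and $\|dw_\lambda/d\lambda\|\le\lambda^{\gamma-1}$ for small $\lambda$ and some $\gamma\in(0,1)$.

We first check that $w_0(s_1)=V(\alpha)$. Let $\bar u=\lim_n u(1/n,n^{-\beta})(s_1)$. Lemma 3.3(1) gives $\bar u\le V(\beta)$. If the inequality were strict, any $y\in(\bar u,V(\beta))\setminus Y$ would have $R_y=\Theta(n^\beta)$ by Lemma 3.3(2), and $\beta$ would be critical. So $\bar u=V(\beta)=V(\alpha)$. The same holds for a slightly larger rational $\beta'$. By (2) with $L=\ln(1/\lambda)$, for small $\lambda$,

$$u(\lambda,\lambda^\beta)\le w_\lambda\le u(\lambda,\lambda^{\beta'})+\kappa\lambda^{\beta'}.$$

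Hence $w_0(s_1)=V(\alpha)$.

Both players will use the counter of Mertens and Neyman [MN], with one change: we give it a rising floor. This keeps the discount rate in round $t$ close to $1/t$ on a logarithmic scale, so that P1 cannot profit by saving coins and spending them in a burst. For $0<\delta\le\gamma$ and a large $M$, set

$$m_t=\max(M,t^{1-\delta}),\qquad z_1=M,\qquad\lambda_t=z_t^{-1-\delta},$$

$$z_{t+1}=\max\big(m_{t+1},\ z_t+r_t-w_{\lambda_t}(s_{t+1})+3\epsilon\big),\qquad X_t=w_{\lambda_t}(s_t)-z_t^{-\delta}/\delta.$$

**Lemma 3.8** *As $M\to\infty$, $|X_t-w_0(s_t)|\to0$ uniformly over rounds and plays. For large $M$, every play satisfies*

$$(M+2t)^{-1-\delta}\le\lambda_t\le m_t^{-1-\delta},\tag{7}$$

$$X_{t+1}-X_t\ge\lambda_tr_t+(1-\lambda_t)w_{\lambda_t}(s_{t+1})-w_{\lambda_t}(s_t)+\epsilon\lambda_t,\tag{8}$$

$$\sum_{t\le n}r_t\ge\sum_{t\le n}w_0(s_{t+1})-4\epsilon n-M-2m_{n+1}^{1+\delta}\sum_{t\le n+1}\lambda_t.\tag{9}$$

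**Proof:** We have $z_t\ge m_t\ge M$ and $|z_{t+1}-z_t|\le2$. This gives the first assertion and (7).

The derivative of $w_{z^{-1-\delta}}$ with respect to $z$ is $O(z^{-1-\gamma(1+\delta)})=o(z^{-1-\delta})$. So for large $M$,

$$\|w_{\lambda_{t+1}}-w_{\lambda_t}\|\le\epsilon\lambda_t\quad\text{and}\quad(z_t^{-\delta}-z_{t+1}^{-\delta})/\delta\ge\lambda_t(z_{t+1}-z_t-\epsilon).$$

Together with $z_{t+1}-z_t\ge r_t-w_{\lambda_t}(s_{t+1})+3\epsilon$, these give (8).

Since $m_{t+1}\le z_t+1$, we also have

$$z_{t+1}-z_t\le r_t-w_{\lambda_t}(s_{t+1})+3\epsilon+2\cdot\mathbf 1[z_{t+1}=m_{t+1}].$$

For $t\le n$ the indicator is at most $m_{n+1}^{1+\delta}\lambda_{t+1}$. Sum over $t$ and use $\|w_{\lambda_t}-w_0\|\le\epsilon$ to get (9). □ Lemma 3.8

Note that $m_{n+1}^{1+\delta}=o(n)$.

*Part 1.* Choose $\beta<\alpha$, and then $\delta$ with $\beta(1+\delta)<\alpha$. Take $M$ so large that $|X_t-w_0(s_t)|\le\epsilon$. In round $t$, P1 plays a move $x_t$ that is optimal in the equation for $w_{\lambda_t}(s_t)$. By (8), against any strategy of P2,

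$$E[X_{t+1}-X_t\mid\text{history}]\ge\epsilon\lambda_t+\lambda_t^\beta d(x_t).$$

So $X_t$ is a bounded submartingale and converges almost surely. Moreover $E\sum_t\lambda_t\le2/\epsilon$ and $E\sum_t\lambda_t^\beta d(x_t)\le2$. Since $X_1\ge V(\alpha)-\epsilon$, inequality (9) gives

$$E\liminf_n\bar r_n\ge V(\alpha)-6\epsilon\quad\text{and}\quad E\,\bar r_n\ge V(\alpha)-6\epsilon-o(1),$$

uniformly in P2's strategy.

Now we count coins. By (2), $H(x_t)\le\kappa((1+\ln t)d(x_t)+1/t)$. By (7), $t^{-\alpha}(1+\ln t)=O(\lambda_t^\beta)$. Hence $E\sum_tt^{-\alpha}H(x_t)\le C$ for a constant $C$ that does not depend on P2's strategy. Since

$$\sup_n\iota_n/n^\alpha\le-\sum_tt^{-\alpha}\ln x_t(i_t),$$

with probability at least $1-\epsilon$ we have $\iota_n\le k_n=Cn^\alpha/\epsilon$ for all $n$. Apply Lemma 3.2 to all positive integers $n$, with $b_n=\lceil2k_n+\log_2((n+1)^2/\epsilon)\rceil$. The resulting strategy uses $O(n^\alpha)$ coins and changes the play with probability at most $2\epsilon$. Rescaling $\epsilon$ absorbs the $o(1)$ term.

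*Part 2.* Choose $\beta>\alpha$, and then $\delta$ with $\beta(1-\delta^2)>\alpha$.

P2 guesses P1's moves by the halving algorithm (see [L]). List $\Sigma$ as $\sigma_1,\sigma_2,\dots$. Give $\sigma_k$ weight $2^{-k}$, spread uniformly over its strings of bits. In each round, guess the move that has the most weight among the pairs (strategy, string) consistent with the history. A wrong guess at least halves the consistent weight. If P1 plays $\sigma_k$, which uses $b_k(n)$ coins, that weight is at least $2^{-k-b_k(n)}$ after $n$ rounds. So there are at most $Cn^\alpha$ wrong guesses in the first $n$ rounds, where $C$ depends on $k$ and is unknown to P2.

Suppose the guess at state $s$ is $i^*$. Consider the matrix game with entries

$$E_{s,i,j}\big(\lambda r+(1-\lambda)w_\lambda(s')\big)-\lambda^\beta\mathbf 1[i\ne i^*].$$

Its value is at most $w_\lambda(s)$, because $1-x_{i^*}\ge d(x)$. P2 plays an optimal mixed move in this matrix game with $\lambda=\lambda_t$. He computes $\lambda_t$ and $X_t$ from the counter above, with $1-r$ and $1-w_\lambda$ in place of $r$ and $w_\lambda$. By (8), the process

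$$Z_t=X_t+\sum_{t'<t}\lambda_{t'}^\beta\mathbf 1[\text{guess }t'\text{ was wrong}]$$

has conditional expected increments of at least $\epsilon\lambda_t$.

To cope with the unknown $C$, P2 restarts the counter in phases with summable risks, as the king does in [FK]. He does not restart the guessing. Phase $q=1,2,\dots$ ends after the first of its rounds $n$ at which the total number of wrong guesses exceeds $qn^\alpha$.

Suppose phase $q$ begins after round $T$, and count its rounds from $1$. Its first $t$ rounds contain at most $q(T+t)^\alpha+1$ wrong guesses. By (7), the sum of $\lambda_t^\beta$ over the wrong guesses of the phase is at most

$$\sum_{j\ge0}\big(q(T+2^{j+1})^\alpha+1\big)\max\big(M,2^{j(1-\delta)}\big)^{-\beta(1+\delta)}.$$

Since $\beta(1-\delta^2)>\alpha$, this tends to $0$ as $M\to\infty$, by dominated convergence. So P2 can choose $M$, depending on $q$ and $T$, such that $Z$ is within $\epsilon2^{-q}$ of $1-w_0$ at the current state throughout the phase, including after its last round.

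Let $Z^*_n$ be $1-w_0(s_1)$ plus all increments of $Z$ in the rounds before $n$, over all phases. Then $|Z^*_n-(1-w_0(s_n))|\le2\epsilon$. So $Z^*$ is a bounded submartingale. It converges almost surely, and the sum of all the discount rates used is almost surely finite.

A phase with $q\ge C$ never ends, so there is a last phase. Applying (9) in that phase gives

$$\liminf_n(1-\bar r_n)\ge\liminf_n(1-w_0(s_n))-4\epsilon\ge\lim_nZ^*_n-6\epsilon$$

almost surely. Taking expectations, $E\limsup_n\bar r_n\le V(\alpha)+6\epsilon$. □ Theorem 3.7

In the Big Match the prince brings gold or stones, and the king waits or strikes. Waiting pays the king $1$ against gold and $0$ against stones. Striking fixes his payoff forever, at $1$ against stones and $0$ against gold. The prince receives one minus the king's payoff. The value is $1/2$.

**Corollary 3.9** *In the Big Match, to guarantee a payoff $y\in(0,1/2)$ over $n$ rounds, the king needs $\Theta(\log n)$ coins and the prince needs $\Theta(n)$. Given $\alpha<1$, $\epsilon>0$ and a countable set of princes that each use $O(n^\alpha)$ coins, the king has one strategy with expected lim inf payoff at least $1-\epsilon$ against all of them.*

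**Proof:** Let the prince be P1, and let $x$ be his probability of stones. At the non-absorbing state,

$$w_\lambda=\max_x\big[\min(\lambda x+(1-\lambda)w_\lambda,\ 1-x)-\lambda^\beta\min(x,1-x)\big].$$

An optimal $x$ satisfies $\lambda w_\lambda\le\lambda x-\lambda^\beta\min(x,1-x)$ and $w_\lambda\le1-x$. If $x\le1/2$, then $w_\lambda=0$. Otherwise $w_\lambda\le1-x\le\lambda^{1-\beta}$. So $V$ vanishes on $(0,1)$. The claims about the prince's coins and the king's strategy now follow from Theorems 3.1 and 3.7 and the monotonicity of $R_y$ in $y$.

Against a list of $2^b$ pure kings, the prince brings gold exactly when some king on the list would strike for the first time. The king then gets at most $2^b/n$, so he needs $\Omega(\log n)$ coins. Conversely, take an optimal $n$-round king whose moves after striking are fixed. He has at most $n+1$ plays against a pure prince, so $E\,\iota_n\le\ln(n+1)$. Markov's inequality and Lemma 3.2 give the upper bound. □

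Finally, we show that the fractional powers and iterated logarithms in Theorem 3.1 really arise.

**Theorem 3.10** *For each of the following functions $f$ there is a game with deterministic transitions and value $1/2$ in which $R_y(n)=\Theta(f(n))$ for every $y\in(0,1/2)$:*

1. $\sqrt{n\ln n}$;
2. *$n^\alpha$, for any rational $\alpha\in(0,1)$;*
3. $\sqrt n\,(\ln n\cdot\ln\ln n)^{1/3}$.

**Proof:** Each game has absorbing states WIN and LOSE, with payoffs $1$ and $0$. Every other state pays $1/2$. We use two kinds of states.

At $\mathrm{toll}(t)$, P1 chooses a bit, and P2 either passes or guesses the bit. A pass leads to the state $t$, a right guess to LOSE, and a wrong guess to WIN.

At $\mathrm{audit}(t;a,b,g)$, the next state is given by this table.

| | behave | cheat |
|---|---|---|
| rest | $t$ | $a$ |
| check | $b$ | $g$ |

In each game below, P2 can always avoid WIN, so $u\le1/2$ at the non-absorbing states. P1 secures $1/2$ by tossing a fair coin at the tolls and avoiding LOSE elsewhere. Against pure moves, P2 reaches LOSE from $s_1$ in a bounded number of rounds. Hence $u(\lambda,0)=1/2$ and $u(\lambda,1)=O(\lambda)$.

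Fix $y\in(0,1/2)$. For small $\lambda$, choose $\eta\in(0,1)$ with $u(\lambda,\eta)(s_1)=y$, and write $u$ for this vector. We will show that $\eta\asymp1/f(1/\lambda)$. The constants in $\lesssim$ and $\asymp$ depend only on the game and $y$. Since $u$ is monotone in $\eta$, the theorem then follows by applying this to targets on both sides of $y$ and using Lemma 3.3.

Put $\eta'=\eta/(1-\lambda)$ and $\tilde u(s)=\max_x\min_j[E\,u(s')-\eta'H(x)]$. At a non-absorbing state, (1) gives

$$u(s)-\tilde u(s)=\tfrac{\lambda}{1-\lambda}\big(\tfrac12-u(s)\big)\in[0,\lambda].\tag{10}$$

This difference is $\asymp\lambda$ when $u(s)$ is bounded away from $1/2$.

At $C=\mathrm{toll}(t)$, a fair coin gives $u(t)-\tilde u(C)\lesssim\eta$. If $u(t)\ge y/2$, the reverse bound also holds: either some bit has probability at most $y/4$, and P2 guesses the other, or $H(x)\gtrsim1$. Thus $u(t)-u(C)\lesssim\eta$ always, and $u(t)-u(C)\asymp\eta$ when $u(t)\ge y/2$ and $\lambda=o(\eta)$.

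At $K=\mathrm{audit}(t;a,b,g)$, put $\delta=u(t)-u(a)$, $\delta'=u(t)-u(b)$ and $\gamma=u(g)-u(t)$. Then $u(t)-\tilde u(K)$ equals

$$\Phi(\delta,\delta',\gamma)=\min_{x\in[0,1]}\big[\max(x\delta',\,(1-x)\delta-x\gamma)+\eta'H_2(x)\big].$$

The function $\Phi$ is nondecreasing in $\delta$ and $\delta'$ and nonincreasing in $\gamma$. It is at most $\max(\delta,0)$, and it is nonnegative if $\delta'\ge0$. For $\delta,\delta',\gamma>0$ and $x^*=\delta/(\delta+\gamma)$,

$$\min(\delta,x^*\delta')\lesssim\Phi\lesssim\min\big(\delta,\ x^*\delta'+\eta h(x^*)\big),\tag{11}$$

and *the upper bound is tight up to a constant when $\delta'\gtrsim\eta$*. For the upper bound, try $x=0$ and $x=x^*$. For the lower bounds, $x\le x^*/2$ loses at least $\delta/2$, while any $x$ loses at least $x\delta'+\eta x\ln(1/x)$. When $\delta'\gtrsim\eta$ the latter is $\gtrsim x\delta'+\eta h(x)$, which increases with $x$. If $g=$ WIN, then $x^*\asymp\delta$.

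**Claim 3.11** *Let $K_k=\mathrm{audit}(t;K_{k-1},K_1,\mathrm{WIN})$ for $2\le k\le m$, where $t=K_m$. Put $\Delta=u(t)-u(K_1)$.*

1. *If $\Delta>0$, then $\Delta^m\lesssim\lambda$.*
2. *Suppose $u(t)$ is bounded away from $1/2$, and $D\in(0,1]$ satisfies $\Delta\lesssim D$ and $\eta\ln(e/D)\lesssim D$. Then $\lambda\lesssim D^m$.*

**Proof:** Let $\delta_k=u(t)-u(K_k)$ and $\Phi_k=u(t)-\tilde u(K_k)$. By (10), $\Phi_k-\lambda\le\delta_k\le\Phi_k$.

For part 1, (11) gives $\delta_k\ge c\Delta\delta_{k-1}-\lambda$ for a constant $c\in(0,1)$. Hence $0=\delta_m\ge c^{m-1}\Delta^m-(m-1)\lambda$.

For part 2, (11), monotonicity and induction give $\Phi_k\lesssim D^k$. Also $\Phi_m\asymp\lambda$ by (10). □ Claim 3.11

*The first game.* Let $C=\mathrm{toll}(s_1)$ and $s_1=\mathrm{audit}(s_1;C,C,\mathrm{WIN})$. This is the game of the introduction. Here $\delta=\delta'=u(s_1)-u(C)\lesssim\eta$, and $\Phi\asymp\lambda$ by (10). So (11) gives $\lambda\lesssim\eta h(\eta)$. Hence $\lambda=o(\eta)$ and $\delta\asymp\eta$. The tight form of (11) now gives $\lambda\asymp\eta^2\ln(e/\eta)$. That is, $\eta\asymp(\lambda/\ln(1/\lambda))^{1/2}$.

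*The second game.* Write $\alpha=q/m$ with $m>q\ge2$. We use a state $K_1$ modeled on Generalized Purgatory [HIM]. There the players choose $i,j\in\{0,\dots,q-1\}$. The next state is $s_1$ if $i=j$, LOSE if $i>j$, and $\mathrm{toll}(K_1)$ if $i<j$. Add the states $K_2,\dots,K_m$ of Claim 3.11, with $t=K_m=s_1$.

Put $\Delta=y-u(K_1)$ and $\tau=u(K_1)-u(\mathrm{toll}(K_1))\lesssim\eta$. By (10),

$$\max_x\min_j\Big[x_j\Delta-u(K_1)\sum_{i>j}x_i-\tau\sum_{i<j}x_i-\eta'H(x)\Big]\in[-\lambda,0].\tag{12}$$

If $\Delta>0$, take $x_i$ proportional to $(\Delta/2)^i$. The second term is then at most $x_j\Delta/3$ in absolute value. So the bracket is at least $\frac23x_{q-1}\Delta-O(\eta)$ for every $j$, and (12) gives $\Delta\lesssim\eta^{1/q}$. Claim 3.11(2) with $D=\eta^{1/q}$ gives $\lambda\lesssim\eta^{m/q}$. In particular $\lambda=o(\eta)$.

We next show $\Delta\gtrsim\eta^{1/q}$. This is clear if $u(K_1)<y/2$. Otherwise $\tau\asymp\eta$. Take $x$ optimal in (12), and put $T_j=\sum_{i\ge j}x_i$ and $\Delta_+=\max(\Delta,0)$. For every $j$,

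$$T_j\Delta_++\lambda\ge T_{j+1}\,y/2+(1-T_j)\tau.$$

Induction on $j$ gives $T_{q-1}\lesssim\Delta_+^{q-1}+\lambda$. If $T_{q-1}\ge1/2$, then $\Delta\gtrsim1$. If not, the inequality for $j=q-1$ gives $\eta\lesssim\Delta_+^q+\lambda$. In both cases $\Delta\gtrsim\eta^{1/q}$.

Claim 3.11(1) now gives $\eta^{m/q}\lesssim\lambda$. Therefore $\eta\asymp\lambda^{\alpha}$.

*The third game.* The seven non-absorbing states are

$$s_1=\mathrm{audit}(s_1;E,C,\mathrm{WIN}),\qquad C=\mathrm{toll}(s_1),$$

$$E=\mathrm{audit}(s_1;C,C,N),\qquad N=\mathrm{audit}(s_1;K_4,K_4,\mathrm{LOSE}),$$

and the states $K_2,K_3,K_4$ of Claim 3.11, with $K_1=s_1$ and $t=K_4$. Put

$$\Delta=u(K_4)-y,\quad\gamma=u(N)-y,\quad\delta_C=y-u(C),\quad\delta_E=y-u(E).$$

Claim 3.11(1) gives $\Delta\lesssim\lambda^{1/4}$. At $N$ we have

$$\tilde u(N)-y=\max_x\big[\min(x\Delta,\,(1-x)\Delta-xy)-\eta'H_2(x)\big].\tag{13}$$

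This is at most $\Delta_+^2/y$, so $\gamma\lesssim\sqrt\lambda$.

At $s_1$ we have $\lambda\asymp\Phi(\delta_E,\delta_C,1-y)$, and $\delta_E\le\max(\delta_C,0)\lesssim\eta$. As in the first game, $\lambda\lesssim\eta h(\eta)$. So $\eta\ge\lambda^{2/3}$ for small $\lambda$, and $\delta_C\asymp\eta$.

Suppose $\eta\ge\sqrt\lambda$. Then $\gamma\lesssim\eta$, and (11) at $E$ gives $\delta_E\asymp\eta$. Then (11) at $s_1$ gives $\lambda\gtrsim\eta h(\eta)\ge\lambda\ln(e/\sqrt\lambda)$, which is false for small $\lambda$. So $\lambda^{2/3}\le\eta<\sqrt\lambda$.

Claim 3.11(2) with $D=\max(\Delta,\lambda^{1/3})$ now gives $D\gtrsim\lambda^{1/4}$, so $\Delta\asymp\lambda^{1/4}$. Take $x=\Delta/(2\Delta+y)$ in (13). Its entropy cost is $O(\lambda^{3/4}\ln(1/\lambda))$, and we get $\gamma\asymp\sqrt\lambda$.

Put $\rho=\eta/\sqrt\lambda\in[\lambda^{1/6},1]$. At $E$ we have $x^*\asymp\rho$, and $\eta h(\rho)\ge\lambda^{5/6}$. So (10) and the tight form of (11) give $\delta_E\asymp\eta h(\rho)$. In particular $\ln(1/\delta_E)\asymp\ln(1/\lambda)$. The tight form of (11) at $s_1$ gives

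$$\lambda\asymp\eta\,\delta_E\ln(1/\lambda)\asymp\lambda\,\rho^3\ln(e/\rho)\,\ln(1/\lambda).$$

Hence $\rho\asymp\big(\ln(1/\lambda)\cdot\ln\ln(1/\lambda)\big)^{-1/3}$, and $\eta=\rho\sqrt\lambda\asymp1/f(1/\lambda)$. □ Theorem 3.10

**Corollary 3.12** *Every nondecreasing step function from $(0,1)$ to $[0,1/2]$ with finitely many jumps, all at rational points, agrees with the function $V$ of some finite stochastic game away from its jumps.*

**Proof:** Begin with a public chance move. For each jump, of size $\delta$ at $\alpha$, go with probability $2\delta$ to the game of Theorem 3.10 with $f=n^\alpha$. Go to a game with constant payoff $1/2$ with probability twice the initial height, and to LOSE otherwise. P1 can use the same coins in every branch, and P2 can answer separately in each. So the guarantees add with these weights. □

## 4 Conclusion and Open Questions

Apart from finitely many targets, the number of coins needed in a finite stochastic game grows like a log-monomial, and every rational leading exponent between $0$ and $1$ occurs. We do not know exactly which sequences of logarithmic exponents occur, or whether logarithms iterated to every depth are needed.

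Our bounds are tight up to constant factors. Does the best guarantee with $\theta f(n)$ coins converge for each fixed $\theta$? For repeated games this is the theorem of Neyman and Okada [NO2]. In the infinite game we have settled the non-critical exponents, and the logarithmic factors at the critical ones remain open.

It would also be interesting to know the complexity of finding the leading exponent from a description of the game, and how much of Theorem 3.7(2) survives when P2 must run in polynomial time.
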